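# A Short Convergence Proof for the Adaptive Dual Parametrization Algorithm in Quadratic Semi-infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Teo proposed an adaptive dual parametrization algorithm for minimizing a positive definite quadratic function under linear constraints that depend continuously on an index in a compact set. We give a short, self-contained proof of their convergence theorem under their hypotheses: the Slater condition, and grids that become dense. The selection tests of the algorithm are applied row by row. The proof rests on one completion of the square. It uses no multiplier, duality or separation theorem, and no subsequence of the iterates. On the way we reprove their bound on the support of a dual solution. We also prove that, for suitable stopping parameters, the last step returns the exact solution when its finite problem is solved globally. An example shows that a local solution need not suffice.

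**Key words:** Semi-infinite programming; Dual parametrization; Adaptive algorithm; Convergence; Elementary proof

## 1. Introduction

We study the following semi-infinite program.

PROBLEM (P).

$$\min\ f(x)=\tfrac12x^TQx+p^Tx\qquad\text{subject to}\quad A(y)x-b(y)\le 0\quad\text{for all } y\in Y .$$

Here $Q\in R^{n\times n}$ is symmetric positive definite, $p\in R^n$, and $Y\subset R^s$ is nonempty and compact. The maps $A:Y\to R^{m\times n}$ and $b:Y\to R^m$ are continuous. We do not need them to be differentiable.

Dual parametrization [7] solves (P) by looking for a dual measure with finitely many atoms. Liu and Teo [8] established two theorems about it. Their Theorem 2.1 says that $n$ atoms suffice for every $m$. Their Theorem 3.1 says that an adaptive algorithm converges to the solution of (P), and that its last step is exact for suitable stopping parameters. We prove both, under the same numbers.

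In [8], the first theorem is derived from the Karush–Kuhn–Tucker (KKT) theorem for measure multipliers, a duality lemma and Carathéodory's lemma. For classical reductions to finitely many constraints, see [2, 6]. The convergence proof in [8] uses quadratic programming duality, nested subsequences and two arguments by contradiction. No separate argument is given there for the last step.

Two observations replace this machinery.

1. If the dual is minimized over $n+1$ atoms, one atom can be given weight zero. It can then be placed anywhere, so it tests every constraint. This gives the first theorem.
2. Every constraint on the current grid holds at one of two consecutive iterates. Summing over the $n$ optimal atoms, rounded to the grid, gives one error bound. Both assertions of the second theorem follow from it.

Several ingredients are known.

- The use of strong convexity to justify dropping inactive constraints goes back at least to Topkis [9]; see also Combettes [3]. Inequalities (8) below belong to that line of work.
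- Dual analyses of exchange methods appear in [4, 5]. In particular, [5, Proposition 3.3] estimates the error by the constraint violation on the support of an optimal measure.
- Removing a weight along a linear dependence is Carathéodory's device.
- Certifying optimality with a vanishing component is an idea from low-rank optimization; see [1, Proposition 4], which builds on work of Burer and Monteiro.

Section 2 treats the dual problem and Section 3 the algorithm. Section 4 gives the example concerning the last step.

## 2. Dual parametrization

As in [8], the following condition is in force throughout.

ASSUMPTION 1 (Slater condition). Some $x_0\in R^n$ satisfies $A(y)x_0-b(y)<0$ for every $y\in Y$.

We index the scalar constraints by the compact set $T=Y\times\{1,\dots,m\}$. For $t=(y,r)$, write the $r$th row of $A(y)x-b(y)$ as

$$g(t,x)=a(t)^Tx-\beta(t).$$

Put $\|x\|^2=x^TQx$. By compactness, there are constants $\sigma,L>0$ such that, for all $t,x,z$,

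$$g(t,x_0)\le-\sigma,\qquad g(t,x)-g(t,z)\le L\|x-z\| .$$

The feasible set of (P) is nonempty, closed and convex, and $f$ is coercive and strictly convex. So (P) has a unique solution $x^*$. Let $f^*=f(x^*)$.

A nonnegative $R^m$-valued measure on $Y$ is the same thing as a nonnegative finite Borel measure $\Lambda$ on $T$. The dual problem of [8] therefore reads as follows.

PROBLEM (P′).

$$\min_{x,\Lambda}\ \tfrac12\|x\|^2+\int\beta\,d\Lambda\qquad\text{subject to}\quad Qx+p+\int a\,d\Lambda=0,\quad \Lambda\ge0 .$$

The equation determines $x$ from $\Lambda$. We write $x_\Lambda$ for this vector and $D(\Lambda)$ for the objective value.

LEMMA 2.1. *For every $\Lambda\ge0$ and $z\in R^n$,*

$$f(z)+D(\Lambda)=\tfrac12\|z-x_\Lambda\|^2-\int g(t,z)\,d\Lambda(t). \tag{1}$$

*In particular,*

$$f^*+D(\Lambda)\ge\tfrac12\|x^*-x_\Lambda\|^2 . \tag{2}$$

*Proof.* Substituting $p=-Qx_\Lambda-\int a\,d\Lambda$ in $f(z)$ gives (1). For (2), take $z=x^*$. □

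Let $\delta_t$ denote the unit mass at $t$.

LEMMA 2.2. *Let $K\subset T^q$ be nonempty and compact, and consider $\Lambda=\sum_{j=1}^q\alpha_j\delta_{t_j}$ with $\alpha\ge0$ and $(t_1,\dots,t_q)\in K$. Then $D(\Lambda)$ attains its minimum over these parameters. At every minimizer, $x=x_\Lambda$ satisfies*

$$g(t_j,x)\le0,\quad \alpha_j\,g(t_j,x)=0\quad(1\le j\le q),\qquad D(\Lambda)=-f(x). \tag{3}$$

*Proof.* The function $D$ is continuous in the parameters, and (1) with $z=x_0$ gives $D(\Lambda)\ge\sigma\sum_j\alpha_j-f(x_0)$. So its sublevel sets are compact, and the minimum is attained.

Since $\partial x_\Lambda/\partial\alpha_j=-Q^{-1}a(t_j)$, we have $\partial D/\partial\alpha_j=-g(t_j,x_\Lambda)$. At a minimizer this derivative is nonnegative, and it is zero if $\alpha_j>0$. The last equality in (3) is then (1) with $z=x$. □

THEOREM 2.1. *Under Assumption 1, problem* (P′) *has a solution $(x^*,\Lambda^*)$ in which $\Lambda^*$ is supported on at most $n$ points. Moreover, $D(\Lambda^*)=-f^*$.*

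*Proof.* Take a minimizer in Lemma 2.2 with $K=T^{n+1}$, and let $x=x_\Lambda$.

We may assume that some weight is zero. Indeed, if all weights are positive, then (3) gives $\beta(t_j)=a(t_j)^Tx$ for every $j$. Choose $c\ne0$ in $R^{n+1}$ with $\sum_jc_ja(t_j)=0$. Then $\sum_jc_j\beta(t_j)=0$ too, so moving $\alpha$ along $\pm c$ changes neither $x$ nor $D$. Move it until a weight first vanishes.

The point with weight zero can be replaced by any $t\in T$ without changing $\Lambda$. The new parameters are again a minimizer, so (3) gives $g(t,x)\le0$. Thus $x$ is feasible for (P), and $D(\Lambda)=-f(x)\le-f^*$. By (2), $x=x^*$ and $D(\Lambda)=-f^*$, and no nonnegative measure has a smaller value. □

Restricting the support in (P′) gives the parametrized dual.

PROBLEM $(P'_k)$. Minimize $D(\Lambda)$ over the nodes $\tau=(y_1,\dots,y_k)\in Y^k$ and the weights $\lambda_{jr}\ge0$, where

$$\Lambda=\sum_{j=1}^k\sum_{r=1}^m\lambda_{jr}\,\delta_{(y_j,r)} .$$

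For $k=0$ the only candidate is $\Lambda=0$. Lemma 2.2, with $q=km$, shows that the optimal value $v_k$ is attained. The number $f^*+v_k$ is nonnegative by (2), and it is zero for $k\ge n$ by Theorem 2.1. It therefore takes only finitely many values, and we can fix $\gamma>0$ such that, for every $k$,

$$f^*+v_k<\gamma\quad\Longrightarrow\quad v_k=-f^*. \tag{4}$$

## 3. Algorithm

Let $(P'_k(\tau))$ denote problem $(P'_k)$ with the nodes $\tau$ held fixed. Lemma 2.2 applies to it, with $K$ a single point. Let $Y_1,Y_2,\dots$ be nonempty finite subsets of $Y$, not necessarily nested, such that

$$\max_{y\in Y}\,\min_{y'\in Y_i}|y-y'|\to0\qquad(i\to\infty). \tag{5}$$

ALGORITHM I (Liu and Teo [8]).

1. Fix $x^0\in R^n$, a tolerance $\varepsilon>0$, an integer $N$ and the grids $Y_i$.
2. Put $E^0=\emptyset$ and $i=0$.
3. Increase $i$ by one and form
$$V^i=E^{i-1}\cup\{y\in Y_i:\ g((y,r),x^{i-1})\ge0\text{ for some }r\}.$$
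List the $l_i$ points of $V^i$ as a tuple $\tau^i$.
4. Find a solution $\Lambda^i$ of $(P'_{l_i}(\tau^i))$, and put $x^i=x_{\Lambda^i}$.
5. Put $E^i=\{y\in V^i:\ g((y,r),x^i)=0\text{ for some }r\}$. Return to Step 3 if $i\le N$ or $f(x^i)-f(x^{i-1})\ge\varepsilon$.
6. Starting from $\Lambda^i$, find an optimal solution $\hat\Lambda$ of $(P'_{l_i})$. Output $x_{\hat\Lambda}$.

Two points of notation in [8] need comment.

First, the tests in Steps 3 and 5 are printed there as vector relations. They must mean "in some row", as the proof in [8] assumes. Otherwise, appending the harmless row $0^Tx-1\le0$ would make every $V^i$ empty.

Second, Step 6 is printed with the label $(P'_{l_i}(\tau^i))$, but it returns new nodes, so the problem meant is $(P'_{l_i})$. "Optimal" means globally optimal. Section 4 shows that the assertion about Step 6 fails if the nodes are frozen or if a local minimizer is accepted.

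In statements about limits, $\{x^i\}$ is the infinite sequence obtained by always returning from Step 5 to Step 3.

THEOREM 3.1. *Let Assumption 1 and* (5) *hold.*

*(a) For every $x^0$, the sequence $\{x^i\}$ converges to $x^*$.*

*(b) There are $\varepsilon_0>0$ and $N_0$, depending only on the problem and the grids, with the following property. If $0<\varepsilon\le\varepsilon_0$ and $N\ge N_0$, then Algorithm I reaches Step 6, and every global solution $\hat\Lambda$ of the problem in that step has $x_{\hat\Lambda}=x^*$.*

*Proof.* Put $e_i=f^*-f(x^i)$. Let $\Lambda^*$ be the measure of Theorem 2.1, and let $M$ be its total mass. Form $\Gamma^i$ by moving each atom $(y,r)$ of $\Lambda^*$ to $(y',r)$, where $y'$ is a point of $Y_i$ nearest to $y$. By (5) and continuity,

$$\eta_i:=f^*+D(\Gamma^i)\to f^*+D(\Lambda^*)=0. \tag{6}$$

Both assertions will follow from the bound

$$e_i\le\eta_i+ML\sqrt{2(e_{i-1}-e_i)}\qquad(i\ge2). \tag{7}$$

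By (3), $x^i$ satisfies the constraints at all points of $V^i$, the nodes with positive weight in $\Lambda^i$ lie in $E^i$, and $D(\Lambda^i)=-f(x^i)$. The constraints at $E^i$ hold at $x^*$. They also hold at $x^{i+1}$, because $E^i\subset V^{i+1}$. Applying (1) to $\Lambda^i$ at these two points gives

$$\tfrac12\|x^*-x^i\|^2\le e_i,\qquad \tfrac12\|x^{i+1}-x^i\|^2\le e_i-e_{i+1}\qquad(i\ge1). \tag{8}$$

Now let $i\ge2$ and $t=(y,r)$ with $y\in Y_i$. By Step 3, either $g(t,x^{i-1})<0$, or $y\in V^i$ and hence $g(t,x^i)\le0$. In both cases,

$$g(t,x^i)\le L\|x^i-x^{i-1}\|\le L\sqrt{2(e_{i-1}-e_i)} . \tag{9}$$

Applying (1) to $\Gamma^i$ at $z=x^i$ gives $\eta_i-e_i\ge-\int g(t,x^i)\,d\Gamma^i(t)$. With (9), this proves (7).

(a) By (8), the sequence $(e_i)_{i\ge1}$ is nonnegative and nonincreasing, so $e_{i-1}-e_i\to0$. Then $e_i\to0$ by (6) and (7), and $x^i\to x^*$ by (8).

(b) Choose $\varepsilon_0>0$ and $N_0\ge1$ so that $\eta_i+ML\sqrt{2\varepsilon_0}<\gamma$ for all $i>N_0$. The algorithm reaches Step 6, since $f(x^i)-f(x^{i-1})=e_{i-1}-e_i\to0$. At that iteration $i>N$ and $e_{i-1}-e_i<\varepsilon$, so (7) gives

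$$f^*+v_{l_i}\le f^*+D(\Lambda^i)=e_i<\gamma .$$

Hence $D(\hat\Lambda)=v_{l_i}=-f^*$ by (4), and $x_{\hat\Lambda}=x^*$ by (2). □

## 4. Example

This example is not needed for the proofs. It shows that "global" cannot be replaced by "local" in Theorem 3.1(b), even for continuously differentiable data on an interval.

EXAMPLE 1. Minimize $x^2/2$ subject to $x\ge h(y)$ for $y\in[0,1]$, where

$$h(y)=1-\int_0^y u\max\{0,\sin(1/u)\}\,du .$$

The function $h$ is positive, nonincreasing and continuously differentiable, and $h(y)<h(0)=1$ for $y>0$. Thus $x^*=1$, and Assumption 1 holds with $x_0=2$.

Put $c_i=1/((2i-\tfrac12)\pi)$. Then $h$ is constant near each $c_i$. Let $Y_i$ consist of the positive integer multiples of $c_i$ in $[0,1]$, so that (5) holds, and take $x^0=0$. By induction, $c_i$ is the least point of $V^i$, and $x^i=h(c_i)<1$.

For nodes $y_j$ close to those of $\tau^i$, we have $h(y_j)\le h(c_i)$. For any weights $\lambda_j\ge0$ on such nodes, $x_\Lambda=\sum_j\lambda_j$ and

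$$D(\Lambda)=\tfrac12x_\Lambda^2-\sum_j\lambda_jh(y_j)\ge\tfrac12x_\Lambda^2-h(c_i)x_\Lambda\ge-\tfrac12h(c_i)^2=D(\Lambda^i).$$

So, whatever $\varepsilon$ and $N$ are, Step 6 starts at a local minimizer of $(P'_{l_i})$ whose $x$-component is not $x^*$.

## 5. Comments

Identity (1) does the work of the KKT and duality lemmas of [8], and it also justifies dropping inactive constraints. The other tools are the existence of a minimum on a compact set, the sign of a derivative at a minimum, and the linear dependence of $n+1$ vectors in $R^n$.

Part (a) alone can also be finished from (8) and (9) in the classical way, without Theorem 2.1. The iterates are bounded, and every cluster point is feasible with value at most $f^*$. That ending says nothing about Step 6. The bound (7) avoids cluster points and settles both parts, because its two terms are the ones controlled by $N$ and $\varepsilon$.

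A local search in Step 6 still has an approximate guarantee. Suppose that Step 6 is entered at iteration $i\ge2$ and returns any $\Lambda\ge0$ with $D(\Lambda)\le D(\Lambda^i)$. Then (2) and (7) give

$$\tfrac12\|x_\Lambda-x^*\|^2\le\eta_i+ML\sqrt{2\varepsilon}.$$
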